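# On the Exact Complexity and Approximability of Buffer Allocation in Message Passing Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A message passing program with a fixed communication pattern may deadlock when it runs out of buffers. Brodsky, Pedersen and Wagner showed that minimizing the number of receive side buffers that rule out deadlock is NP-hard, and they placed the problem in $\Sigma_2^p$.

We show that the problem is $\Sigma_2^p$-complete, with a gap that covers almost the whole range of possible answers. A program with $m$ messages never needs more than $m$ buffers. Yet for every fixed $0<\varepsilon<1/2$ it is $\Sigma_2^p$-hard to tell whether it needs at most $m^\varepsilon$ or more than $m-m^\varepsilon$. For each positive integer $c\le m$ we achieve the approximation ratio $m/c$ in time $m^{O(c)}$. Under the Exponential Time Hypothesis this exponent is optimal up to a constant factor, and no polynomial time algorithm has ratio $o(m)$. These results extend to the mixed send and receive scheme, with $(m-m^\varepsilon)/2$ in place of $m-m^\varepsilon$. We also prove the conjecture of Brodsky, Pedersen and Wagner that a send side assignment can be verified in polynomial time, and we show that nonblocking allocation in the mixed scheme is $\Sigma_2^p$-complete.

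## 1 Introduction

Libraries such as MPI let a send complete before its receive has started, provided that there is a buffer to hold the message. A program that relies on this can finish on one machine and deadlock on another. It is therefore natural to ask how many buffers a program needs, and where they should be placed.

Brodsky, Pedersen and Wagner [1] formalized this question for programs with a static communication pattern. They posed three problems. The Buffer Allocation Problem (BAP) asks whether at most $k$ buffers can be distributed so that no execution deadlocks. The Buffer Sufficiency Problem (BSP) asks whether a given distribution has this property. The Nonblocking Buffer Allocation Problem (NBAP) asks whether at most $k$ buffers can be distributed so that every send finds one. The answers depend on whether buffers belong to receivers, to senders, to both, or to channels.

For receive side buffers they proved that BAP is NP-hard and lies in $\Sigma_2^p$. This leaves open the exact complexity of the problem. It also leaves open whether an assignment of nearly minimum size can be found efficiently.

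We settle both questions. Let $m$ be the number of messages, which is a trivial upper bound on the optimum. We show that BAP is $\Sigma_2^p$-complete. Moreover, for fixed $0<\varepsilon<1/2$, it is $\Sigma_2^p$-hard to distinguish an optimum of at most $m^\varepsilon$ from one above $m-m^\varepsilon$, even when each pair of processes communicates in first-in first-out order (Theorem 5.1). The ratio $m/c$ is achievable in polynomial time for every constant $c$. Under the Exponential Time Hypothesis (ETH), the degree of the polynomial must grow linearly with $c$, and no ratio $o(m)$ is achievable in polynomial time (Theorem 5.4). The same holds for mixed buffers, with the upper end of the gap halved (Theorem 7.1).

The lower bounds use the fact that extra buffers can cause a deadlock. We build a widget that counts the buffers of the rest of the program by passing messages along a line through its processes. If there are more than $k$ buffers, the first process on the line can run ahead and exhaust a pool that another message needs. An assignment that exceeds the budget by one must then exceed it by a very large amount.

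We also classify the other problems left open in [1]. For send side buffers, BSP can be solved in linear time, which proves the conjecture made there and shows that BAP is NP-complete (Theorem 6.1). For mixed buffers, NBAP is $\Sigma_2^p$-complete (Theorem 7.2).

## 2 Related Work

The closest work is [1], whose model we use unchanged. It shows that BAP is NP-hard under all four schemes and NP-complete for channel buffers. It also shows that BSP is coNP-complete for receive side and mixed buffers, and that NBAP is NP-hard for mixed buffers. We know of no stronger lower bounds for these problems. Several of our ingredients come from that paper: rings, barriers, the buffer stealing widgets of its coNP-hardness proof, and the use of two partners to force buffers onto a process. The counting widget is new.

Pedersen, Brodsky and Sampson [10] later approached BAP by dividing an execution into epochs and inserting barriers between them. Inserting barriers changes the program, whereas our bounds concern the program as given.

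Siegel and Avrunin [11] showed that, for a class of MPI programs without wildcard receives, deadlock freedom can be verified on synchronous executions alone. Lohrey and Muscholl [7] studied the buffer occupancy of message sequence charts over some or all linearizations. That added buffering can break a concurrent program is known from the work of Manohar and Martin [8] on slack elasticity. In our setting every receive names its send, and the effect arises only from competition for shared pools.

Umans [13] proved polynomial factor inapproximability for several $\Sigma_2^p$ minimization problems by means of dispersers. Our gap comes from the counting widget instead. Our algorithms for BSP use two standard ideas: confluence in the style of Keller [5], and partial order reduction [2].

## 3 Definitions

### 3.1 The Graph Based Framework

A **communication graph** $G$ is a directed acyclic graph made of disjoint directed paths $P_1,\dots,P_n$, called **components**, and further arcs, called **messages**. Each component consists of a start vertex, zero or more **events**, and an end vertex. A message leads from a **send** event of one component to a **receive** event of another, and each event belongs to exactly one message.

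We write $V$ for the vertex set and $m$ for the number of messages. Our algorithms discard components without events, so that $|V|=O(m)$. The graph is **FIFO** if the messages from any one component to any other are received in the order in which they are sent.

A **cut** is a set $D\subseteq V$ that contains the start vertices and is closed under predecessors. The **head** of a component is its first vertex outside $D$, if there is one. A message is **pending** if its send is in $D$ and its receive is not.

### 3.2 Colouring the Communication Graph

An **assignment** $B=(b_1,\dots,b_n)$ gives $P_i$ a pool of $b_i$ tokens, which represent buffers. Its **size** is $\sum_i b_i$. A token is **free** while it is in its pool. At first the start vertices are green and all other vertices are red. A **move** applies one of the following rules.

- **R1.** A red send turns yellow if its predecessor is green.
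- **R2.** A red receive turns yellow if its send is yellow and its predecessor in its own component is green.
- **R3.** A red receive turns yellow if its send is yellow and a token is placed on the message.
- **R4.** A yellow send turns green if its receive is yellow.
- **R5.** A yellow receive turns green if both its predecessors are green. Any token on the message returns to its pool.
- **R6.** An end vertex with a green predecessor turns from red to yellow, or from yellow to green.

In the **receive side scheme** ($r$), rule R3 takes a free token of the receiver. In the **send side scheme** ($s$), it takes a free token of the sender. In the **mixed scheme** ($sr$), it uses the first of these options that is possible.

- **M1.** Take a free token of the sender.
- **M2.** Take a free token of the receiver.
- **M3.** Choose an outgoing message of the sender that carries one of the sender's tokens and whose receiver has a free token. Replace the sender's token there by that free token, and use the token so released.

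In particular, a token on an incoming message of its owner stays there until R5 returns it.

A message is **offered** once its send is not red, **accepted** once its receive is not red, and **delivered** once its receive is green. It is **waiting** if it is offered but not accepted. If both its vertices are red and follow green vertices in their components, it can be **delivered synchronously**, without a token, by R1, R2, R4 and R5.

A **colouring sequence** is a sequence of moves from the initial position. It has at most $2|V|$ moves. A **state** consists of the colours and token positions produced by a colouring sequence. We order the colours red $<$ yellow $<$ green, and write $\chi\le\psi$ if no vertex has a greater colour in state $\chi$ than in state $\psi$.

A state is **terminal** if no move is possible. It is **blocked** if R3 cannot be applied to some waiting message; as in [1], it does not matter whether R2 can be. An assignment is **safe** if every terminal state is entirely green, and **nonblocking** if no state is blocked.

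For a scheme $\sigma$, let $\beta_\sigma(G)$ be the least size of a safe assignment. The problem $\mathrm{BAP}_\sigma$ asks whether $\beta_\sigma(G)\le k$. The problem $\mathrm{BSP}_\sigma$ asks whether a given assignment is safe. The problem $\mathrm{NBAP}_\sigma$ asks whether there is a nonblocking assignment of size at most $k$. An algorithm has **ratio** $\rho$ if it returns a safe assignment of size at most $\rho\,\beta_\sigma(G)$.

## 4 Useful Lemmas

Lemmas 4.1 and 4.2 are basic facts about the colouring game. Lemmas 4.3 and 4.4 let us prove safety by examining cuts instead of colouring sequences. Lemma 4.5 composes graphs, and Lemma 4.6 creates the gap.

**Lemma 4.1.** *Under each scheme, the green vertices of a terminal state form a cut with the following properties.*

1. *Every head is the send of a waiting message or the receive of a message that has not been offered.*
2. *A message carries a token if and only if it is pending.*

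*Moreover, every nonblocking assignment is safe, and there is a nonblocking assignment of size $m$.*

**Proof.** A vertex turns green only after its predecessors do, so the green vertices form a cut. Since R4 does not apply, every accepted message has a green send. By R6, no head is an end vertex. A head that is a send is yellow by R1, so its message is waiting. If a head were the receive of an offered message, R2 or R5 would apply. This proves (1).

A message with a token is accepted and not delivered, so it is pending. Conversely, by (1) the receive of a pending message is not a head, so its component predecessor is not green. The message was therefore accepted by R3, and it still carries a token. This proves (2).

If a terminal state is not entirely green, acyclicity gives a head whose predecessors are all green. By (1) it is the send of a waiting message, so the state is blocked. Hence nonblocking assignments are safe.

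Finally, give each component one token per receive in scheme $r$, and one token per send in schemes $s$ and $sr$. Then R3 always applies to a waiting message, by M1 in the mixed scheme. We call this the **trivial assignment**. ∎

**Lemma 4.2.** *Let $\chi\le\psi$ be states that give a vertex $v$ the same colour. If a rule other than R3 applies to $v$ in $\chi$, then it applies to $v$ in $\psi$.*

**Proof.** Green vertices of $\chi$ are green in $\psi$. Only R2 and R4 have a further condition, namely that the other vertex of the message is yellow. That vertex is not red in $\psi$. It is not green either, since a send cannot be green while its receive is red, and a receive cannot be green while its send is yellow. ∎

A **stall** for $B$ is a cut $D\ne V$ together with a charging of each pending message to its sender or its receiver. At most $b_i$ messages may be charged to $P_i$, and $P_i$ is **full** if exactly $b_i$ are. We require two conditions.

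- **S1.** Every head is either a send whose receiver is full, or a receive whose message is not pending.
- **S2.** No message joins two heads.

An assignment is **robust** if it has no stall. In scheme $r$ or $sr$, a terminal state that is not entirely green gives a stall. To see this, charge each pending message to the owner of its token and apply Lemma 4.1, noting that the receiver of a waiting message has no free token. Thus *a robust assignment is safe in both schemes*.

**Lemma 4.3.** *If the messages can be linearly ordered so that every component meets its events outside a cut $D$ in increasing order, then $D$ is not the cut of a stall.*

**Proof.** In a stall no head is an end vertex, so some event lies outside $D$. Take the first message with a vertex outside $D$. Each of its vertices outside $D$ is a head. So either the message joins two heads, or it is pending and its receive is a head. This violates S2 or S1. ∎

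Components $C_1,\dots,C_t$, where $t\ge2$, **begin with a ring** if the first event of each $C_j$ is a send to $C_{j+1}$ and the second is the matching receive from $C_{j-1}$. Indices are taken modulo $t$. A **ring graph** has no other events, though it may have other components. The second part of the next lemma is a variant of the t-Ring Lemma of [1].

**Lemma 4.4.** *If $C_1,\dots,C_t$ begin with a ring, then the cut of a stall contains either all vertices of the ring or none. On a ring graph, an assignment is robust if some $C_j$ has a token, and is unsafe otherwise.*

**Proof.** Suppose that the cut $D$ contains some but not all of the ring's sends. Then for some $j$ the send of $C_j$ is outside $D$ and the send of $C_{j+1}$ is inside. The message from $C_j$ to $C_{j+1}$ joins two heads, contrary to S2. If $D$ contains all the sends, it contains all the receives by S1. If it contains no send, it contains no receive.

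On a ring graph, S1 forces the case in which $D$ contains no vertex of the ring. Then nothing is pending and every $C_j$ is full, so no $C_j$ has a token. Conversely, without such tokens the first message to be accepted would need R2. That requires a green send, which requires an earlier acceptance. ∎

Let $G_1,\dots,G_q$ be graphs on the same components $P_1,\dots,P_n$. We call them **epochs**. Their **concatenation** has one more component, the **barrier** $Y$, and runs in $q$ rounds. In round $j$, the barrier sends a **release** to every $P_i$ and then receives a **report** from every $P_i$. Component $P_i$ receives its release, performs its events of $G_j$, and sends its report. The concatenation is acyclic, and it is FIFO if all the epochs are.

**Lemma 4.5 (The Epoch Lemma).** *Let $\sigma\in\{r,sr\}$. Let $B$ be an assignment to $P_1,\dots,P_n$, and give $Y$ any number of tokens.*

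1. *If $B$ is robust for every epoch, the resulting assignment is safe for the concatenation.*
2. *If $B$ is unsafe for some epoch, the resulting assignment is unsafe for the concatenation.*

**Proof.** (1) Suppose that the concatenation has a stall with cut $D$. Some event lies outside $D$, and so does the last receive of $Y$. Let $j$ be the first round in which the receive of some report lies outside $D$. All events of earlier rounds are in $D$, and no event of a later round is.

The receive of each release of round $j$ is in $D$ or is a head. By S2 the head of $Y$ is not the send of a release, so these sends are all in $D$. By S1, so are their receives.

If all events of $G_j$ were in $D$, the head of $Y$ would be the receive of a report whose send is in $D$ or is a head. This violates S1 or S2. So some event of $G_j$ lies outside $D$.

Restrict $D$ and the charging to $G_j$, and add the end vertices of those components whose events in $G_j$ all lie in $D$. Every head of this cut is a head of $D$. If such a head is a send, its receiver has not sent its report, so every message charged to that receiver belongs to $G_j$. The receiver is therefore still full. We have obtained a stall of $G_j$, a contradiction.

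(2) Let $G_j$ be the first epoch for which $B$ is unsafe. Complete the earlier rounds and deliver the releases of round $j$, treating all releases and reports synchronously. Then replay a colouring sequence of $G_j$ that ends in a terminal state which is not entirely green, omitting moves on end vertices. Call a component **stuck** if one of its events in $G_j$ is not green. There is at least one stuck component.

No move now applies to an event of $G_j$. Until one is made, moves can involve only the reports and end vertices of components that are not stuck. Such moves do not recolour any event of $G_j$ or any predecessor of one. They do not free a token of a stuck component, and they do not change a token on a message sent by a stuck component.

For a waiting message of $G_j$, rule R3 consults only the pools of its sender, its receiver, and the receivers of undelivered messages from its sender. All these components are stuck. Hence R3 stays inapplicable, as do the other rules, and $G_j$ is never completed. ∎

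**Lemma 4.6 (The Gap Lemma).** *Let $\sigma\in\{r,sr\}$. Let $G_1,\dots,G_q$ be FIFO graphs on the same $n$ components, with $m_1$ messages in all. Let $k\ge0$ and $M\ge1$, and put*
$$m_0=m_1+(n+1)(n+k+1)+4+2(q+1)(n+5).$$
*In time polynomial in $m_0+M$ one can construct a FIFO graph $G$, with $m_0+M$ messages if $\sigma=r$ and $m_0+2M$ messages if $\sigma=sr$, such that:*

1. *if some assignment of size at most $k$ is robust for all $G_j$, then $\beta_\sigma(G)\le k+1$;*
2. *if every assignment of size at most $k$ is unsafe for some $G_j$, then $\beta_\sigma(G)>M$.*

**Proof.** Put $h=n+k+1$. Put $M'=0$ if $\sigma=r$, and $M'=M$ if $\sigma=sr$. We add five components $P_0,P_{n+1},A,Z,F$, which have no events in $G_1,\dots,G_q$. The **counting widget** is the following graph.

| Component | Events, in order |
|---|---|
| $A$ | send $\alpha$ to $Z$; send $\alpha'$ to $P_{n+1}$; receive $M'$ flood messages from $F$ |
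| $Z$ | receive $\alpha''$; receive $\alpha$; receive $M$ flood messages from $P_0$ |
| $P_0$ | send $h$ items to $P_1$; send an alarm to $F$; send $M$ flood messages to $Z$ |
| $P_i$, $1\le i\le n$ | repeat $h$ times: receive an item from $P_{i-1}$, then send it to $P_{i+1}$ |
| $P_{n+1}$ | receive $\alpha'$; send $\alpha''$ to $Z$; receive $h$ items from $P_n$ |
| $F$ | receive the alarm; send $M'$ flood messages to $A$ |

Sends and receives are matched in FIFO order, so each item travels along the line in $n+1$ **item messages**. Order the messages as follows: $\alpha'$, $\alpha''$, $\alpha$, the item messages (by item, and then by position on the line), the alarm, and the flood messages. Apart from the send of $\alpha$, which is the first event of $A$, every component meets its events in this order. In particular the widget is acyclic.

Consider a cut that contains no event of $P_{n+1}$. Say that $P_i$, $1\le i\le n$, **holds** an item if the cut contains its receive of that item but not its send. A component holds at most one item. Every item sent by $P_0$ is either held by one component or in one pending message. Hence
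$$\#\{\text{item sends of }P_0\text{ in the cut}\}=\#\{\text{held items}\}+\#\{\text{pending item messages}\}.\tag{$*$}$$

**Property 4.7.** *An assignment that gives at most $k$ tokens in all to $P_1,\dots,P_n$, one token to $Z$, and none to the other components is robust for the counting widget.*

*Proof.* Suppose that there is a stall with cut $D$. By Lemma 4.3 and the order above, the send of $\alpha$ is outside $D$. It is then a head, so $Z$ is full. Also, $D$ contains no event of $P_{n+1}$, so the message charged to $Z$ must be a flood message. Hence all $h$ item sends of $P_0$ are in $D$. By $(*)$, at least $h-n=k+1$ item messages are pending. They are charged to $P_0,\dots,P_{n+1}$, which have at most $k$ tokens. This is a contradiction. ∎

**Property 4.8.** *An assignment of size at most $M$ that gives more than $k$ tokens in all to $P_1,\dots,P_n$ is unsafe for the counting widget.*

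*Proof.* Make moves on item messages only, for as long as possible. No event of $P_{n+1}$ turns green, and at the end every accepted message has a green send. We claim that all $h$ item sends of $P_0$ are green.

If not, the head of $P_0$ is the send of a waiting item message. Suppose that the same is true of $P_{i-1}$, where $1\le i\le n$. Then $P_i$ has no free token, since R3 does not apply. Its head is at or before the receive of that waiting message. If the head were a receive, its message would have been offered, and R2 or R5 would apply. So the head of $P_i$ is also the send of a waiting item message.

By induction, each of $P_1,\dots,P_n$ holds an item and has no free token. Their tokens lie on at least $k+1$ pending item messages. By $(*)$, component $P_0$ has at least $n+k+1=h$ green item sends. This contradiction proves the claim.

Now deliver the alarm synchronously, and make moves on flood messages for as long as possible. No event of $A$ or $Z$ is green, so every accepted flood message carries a token. If $Z$ still had a free token, all $M$ flood messages from $P_0$ would have been accepted, and there would be more than $M$ tokens. So all tokens of $Z$ lie on its incoming flood messages. If $\sigma=sr$, the same argument applies to $A$.

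Until $\alpha$ is accepted, no event of $A$, $P_{n+1}$ or $Z$ can turn green. So R2 cannot accept $\alpha$, and the tokens on the flood messages to $Z$ and $A$ that belong to these two components stay where they are. Hence R3 cannot accept $\alpha$ either, and no continuation completes. ∎

Let $G$ be the concatenation of $G_1,\dots,G_q$ and the counting widget. It has the stated number of messages. For (1), add one token for $Z$ to the given assignment, and apply Property 4.7 and Lemma 4.5(1).

For (2), take any assignment of size at most $M$. If it gives $P_1,\dots,P_n$ at most $k$ tokens, it is unsafe for some $G_j$. Otherwise it is unsafe for the counting widget by Property 4.8. In both cases Lemma 4.5(2) shows that it is unsafe for $G$. ∎

## 5 Buffer Allocation in Systems with Receive Side Buffers

We first determine the complexity of $\mathrm{BAP}_r$, and then its approximability. The arguments are written so that they also cover the mixed scheme. Throughout the section, $\sigma\in\{r,sr\}$.

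### 5.1 The Buffer Allocation Problem

We reduce from the problem of deciding a sentence
$$\Phi=\exists x_1\dots x_a\ \forall y_1\dots y_{a'}\ \varphi(x,y),\qquad \varphi=T_1\vee\dots\vee T_t,$$
where each term $T_j$ is a conjunction of three literals. This problem is $\Sigma_2^p$-complete [12, 14]. We regard terms as sets of literals, and we assume $t\ge2$.

**Theorem 5.1.** *The Buffer Allocation Problem $\mathrm{BAP}_r$ is $\Sigma_2^p$-complete. Moreover, for every fixed $0<\varepsilon<1/2$, it is $\Sigma_2^p$-hard to distinguish between*
$$\beta_r(G)\le m^\varepsilon\qquad\text{and}\qquad\beta_r(G)>m-m^\varepsilon,$$
*even for FIFO graphs $G$.*

**Proof.** Membership was observed in [1]. If $k\ge m$ the answer is yes. Otherwise we guess an assignment and quantify universally over the colouring sequences.

For hardness we first build a **formula epoch**, adapted from the widgets of [1, Theorem 5.2]. It has a component $C_j$ for each term. For each literal $\ell$ it has a component $L_\ell$ and an **arbitrator** $Q_\ell$. The two literals of a universal variable share one arbitrator, and the arbitrators are otherwise distinct. For each $j$ and each $\ell\in T_j$ there is a **thief** $H_{j,\ell}$.

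The components $C_1,\dots,C_t$ begin with a ring. The other messages are, in this order:

1. a message from $C_1$ to each arbitrator;
2. a **probe** from each $L_\ell$ to $Q_\ell$;
3. a message from $L_\ell$ to each thief $H_{j,\ell}$;
4. a message from each thief $H_{j,\ell}$ to $C_j$.

Fix any order within each of the four classes. Every component performs its events outside the ring in the resulting order. The graph is acyclic. It is FIFO because no ordered pair of components has two messages.

For a truth assignment $\xi$ to $x$, let $B_\xi$ give one token to each $C_j$, to the arbitrator of each universal variable, and to $Q_\ell$ for each existential literal $\ell$ that is false under $\xi$. Its size is $k=a+a'+t$.

**Property 5.2.** *If $\varphi(\xi,\eta)$ is true for all $\eta$, then $B_\xi$ is robust for the formula epoch. Otherwise it is unsafe in both schemes.*

*Proof.* Suppose that there is a stall with cut $D$. By Lemma 4.3, $D$ does not contain the whole ring. By Lemma 4.4 it contains none of it. Hence $D$ contains no event of any $C_j$ or of any arbitrator.

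Every send of the ring is a head, so every $C_j$ is full. The message charged to $C_j$ must come from a thief $H_{j,\ell_j}$. It follows that the probe of $L_{\ell_j}$ is pending. Since $L_{\ell_j}$ has no token, the probe is charged to $Q_{\ell_j}$.

Thus every existential literal among $\ell_1,\dots,\ell_t$ is false under $\xi$. No two universal literals among them are complementary, since their common arbitrator has only one token. So some $\eta$ makes every $\ell_j$ false, and $\varphi(\xi,\eta)$ is false. This proves the first statement.

For the second, let $\varphi(\xi,\eta)$ be false, and choose a false literal $\ell_j$ in each term. The false literals have distinct arbitrators, each with one token. For every false literal $\ell$, apply R1, R3 and R4 to its probe. Then deliver the messages from $L_\ell$ to its thieves synchronously.

Next apply R1 and R3 to the message from $H_{j,\ell_j}$ to $C_j$, for every $j$. Thieves have no tokens, so in either scheme this takes the token of $C_j$. These tokens cannot return before a message of the ring is accepted. Nor can R2 be the first rule to accept such a message. Hence no continuation completes. ∎

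We now force the assignment to be of the form $B_\xi$. For each $i$, add a ring graph on $Q_{x_i}$ and $Q_{\bar x_i}$ as an epoch. For each component $C$ that is a $C_j$ or the arbitrator of a universal variable, introduce two new **partners** $C',C''$. Add ring graphs on $\{C,C'\}$ and on $\{C,C''\}$ as epochs.

Consider an assignment of size at most $k$ that is safe for all these ring graphs. By Lemma 4.4 it has a token in each of the $a$ pairs and in each of the $a'+t$ triples. These $k$ sets are disjoint, so each has exactly one token and there are no other tokens. In a triple the token must belong to $C$. So the assignment is some $B_\xi$. Conversely, every $B_\xi$ is robust for all the ring graphs.

By Property 5.2, the epochs satisfy the hypothesis of Lemma 4.6(1) if $\Phi$ is true, and that of Lemma 4.6(2) if $\Phi$ is false. Apply that lemma with $M=m_0^{\lceil1/\varepsilon\rceil}$, which is polynomial in the length of $\Phi$. Then $k+1\le m_0\le m^\varepsilon$.

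If $\Phi$ is true, then $\beta_r(G)\le k+1\le m^\varepsilon$. If $\Phi$ is false, then $\beta_r(G)>M=m-m_0\ge m-m^\varepsilon$. Since $M\ge k+1$, the map $\Phi\mapsto(G,k+1)$ is also a reduction to $\mathrm{BAP}_r$. ∎

Applying the theorem with $\varepsilon/2$ shows that approximating $\beta_r$ within a factor of $m^{1-\varepsilon}$ is $\Sigma_2^p$-hard. Thus even an NP oracle does not give this ratio in polynomial time, unless the polynomial hierarchy collapses.

### 5.2 The Buffer Sufficiency Problem

Verifying an assignment is coNP-complete in general [1]. For our approximation algorithm we need to verify small assignments, on graphs with any number of components.

**Theorem 5.3.** *For $\sigma\in\{r,sr\}$, the safety of an assignment of size $k$ can be decided in time $(m+1)^{2k}m^{O(1)}$.*

**Proof.** Call a component **rich** if it is assigned a token. A move is **critical** if it accepts a message with a rich sender or receiver, or if it delivers a message that carries a token. All other moves are **quiet**. Every use of R3 is critical, and quiet moves do not move tokens. A state is **settled** if no quiet move applies.

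Let $\mu$ be a quiet move and $\nu$ another move, both applicable in some state. They act on different vertices, because a vertex admits two moves only when R3 applies to it. By Lemma 4.2, $\mu$ still applies after $\nu$, and it is still quiet. Also, $\nu$ still applies after $\mu$. For R3 this holds because its message is still waiting and no token has moved; for the other rules it follows from Lemma 4.2. Both orders give the same state.

Hence $\mu$ occurs in every sequence from the given state to a terminal state, and it can be brought to the front. Making a quiet move therefore does not change the set of terminal states that can be reached.

The algorithm makes quiet moves until the state is settled. From each settled state that it finds, it tries every move, and again makes quiet moves until the state is settled. This search finds all terminal states, and spends polynomial time on each settled state. It remains to count these states.

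We claim that a settled state is determined by the number of green events in each rich component and by the position of each token. There are at most $(m+1)^{2k}$ choices for these data.

In a settled state every accepted message has a green send, and every accepted message without a token is delivered. So a message with a rich sender is accepted exactly when its send is green. A message with a rich receiver is accepted exactly when its receive is green or it carries a token. Thus the data determine which of these messages are accepted.

Let $\chi$ and $\psi$ be settled states with the same data, and suppose that $\chi\not\le\psi$. In a sequence leading to $\chi$, take the first move that raises a vertex above its colour in $\psi$. By the previous paragraph, this move does not accept a message with a rich sender or receiver. So it is not R3, and by Lemma 4.2 it applies in $\psi$. If it delivers a message, that message has no token in $\chi$, and hence none in $\psi$. The move is therefore quiet in $\psi$, a contradiction. So $\chi\le\psi$, and by symmetry $\chi=\psi$. ∎

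### 5.3 Approximating the Buffer Allocation Problem

The Exponential Time Hypothesis [4] states that, for some $\lambda>0$, 3SAT on $N$ variables cannot be decided in time $O(2^{\lambda N})$. Under this hypothesis, the algorithm that follows from Theorem 5.3 is optimal up to a constant factor in the exponent.

**Theorem 5.4.** *Let $\sigma\in\{r,sr\}$.*

1. *For every integer $c\ge1$, the ratio $\max(1,m/c)$ can be achieved in time $m^{O(c)}$.*
2. *Assume ETH. There is a $\delta>0$ such that, for every sufficiently large constant $c$, no algorithm with running time $O(m^{\delta c})$ has ratio $m/c$ on all sufficiently large FIFO graphs. In particular, no polynomial time algorithm has ratio $o(m)$.*

**Proof.** (1) There are at most $(n+1)^{c-1}$ assignments of size less than $c$. Test each by Theorem 5.3, and return a smallest safe one if there is any. Otherwise $\beta_\sigma(G)\ge c$, and we return the trivial assignment. Its size is $m\le(m/c)\beta_\sigma(G)$.

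(2) Let $c\ge10$ and $k=\lfloor c/3\rfloor-1$, so that $k\ge c/6$ and $k+1\le c/3$. Take a 3SAT formula on $N\ge k$ variables. We may assume that its clauses are distinct and that each has three distinct variables.

Following the standard grouping of variables (see [9]), split them into $k$ nonempty blocks of size at most $\lceil N/k\rceil$. Introduce a component for each block and each truth assignment to that block. For every block, take a ring graph on all its components. For every clause, take a ring graph on the components whose partial assignments satisfy it. Each ring has at least two components.

An assignment of size at most $k$ has a token in every ring exactly when it selects one partial assignment per block and these together satisfy the formula. Apply Lemmas 4.4 and 4.6 with $M=m_0$. The resulting graph has $m\le3M$ messages, and $m=O(N^3\,2^{2N/k})$ for fixed $c$.

If the formula is satisfiable, then $\beta_\sigma(G)\le k+1$. An algorithm with ratio $m/c$ then returns an assignment of size at most $(m/c)(k+1)\le M$. If the formula is unsatisfiable, every safe assignment is larger than $M$.

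So an algorithm with ratio $m/c$ and running time $O(m^{\delta c})$ decides 3SAT, for large $N$, in time
$$\bigl(2^{12\delta N}+2^{O(N/c)}\bigr)N^{O(1)}.$$
The second term is the cost of the construction, and the constant in $O(N/c)$ is absolute. For $\delta=\lambda/13$ and large $c$, this contradicts ETH.

Finally, a polynomial time algorithm with ratio $o(m)$ would meet both the time bound and the ratio bound for every sufficiently large $c$. ∎

## 6 Buffer Allocation in Systems with Send Side Buffers

With send side buffers, each pool is used in an order fixed by its owner. On this ground it was conjectured in [1] that $\mathrm{BSP}_s$ is in P. We prove the conjecture.

**Theorem 6.1.** *In the send side scheme, all terminal states for a given graph and assignment have the same colours. Consequently, $\mathrm{BSP}_s$ can be solved in linear time, and $\mathrm{BAP}_s$ is NP-complete.*

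**Proof.** Let $\psi$ be terminal. We show that no colouring sequence raises a vertex above its colour in $\psi$. Otherwise, consider the first move that does so. It is made in a state $\chi\le\psi$. Since $\psi$ is terminal, Lemma 4.2 shows that the move is R3. Let it accept a message $\mu$ sent by $P_i$.

The message $\mu$ is waiting in both $\chi$ and $\psi$. Since $\psi$ is terminal, the tokens of $P_i$ lie in $\psi$ on $b_i$ earlier messages of $P_i$. By Lemma 4.1 these messages are pending, and their receives are not heads. So the component predecessors of their receives are not green in $\psi$, and hence not green in $\chi$.

In $\chi$ these $b_i$ messages are already accepted, because $\mu$ is offered. They must have been accepted by R3, and they have not been delivered. So $P_i$ has no free token in $\chi$, a contradiction.

Thus one maximal colouring sequence decides safety. It has at most $2|V|$ moves. Each move can enable new moves only at its own vertex, at adjacent vertices, and at the one waiting message of a component whose token it returns. A work list therefore gives linear time. Hence $\mathrm{BAP}_s$ is in NP, and it is NP-hard by [1, Section 6]. ∎

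The lower bound of Theorem 5.4 does not extend to this scheme. This follows by the usual partitioning argument; compare [3].

**Corollary 6.2.** *In the send side scheme, the ratio $O(m/\log m)$ can be achieved in polynomial time.*

**Proof.** A sequence that colours every vertex green stays legal when tokens are added. It also stays legal when each pool is capped at the number of sends of its owner. By Theorem 6.1, both operations preserve safety. In particular, some optimal assignment is contained in the trivial one.

For $m\ge2$, divide the $m$ tokens of the trivial assignment into $\lceil\log_2m\rceil$ groups of nearly equal size. Test every union of groups and return a smallest safe one. The optimal assignment meets at most $\beta_s(G)$ groups, and their union is safe. ∎

## 7 Buffer Allocation in Systems with Send and Receive Side Buffers

### 7.1 The Buffer Allocation Problem

Theorems 5.3 and 5.4 already cover the mixed scheme. The analogue of Theorem 5.1 differs only in the number of flood messages.

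**Theorem 7.1.** *The Buffer Allocation Problem $\mathrm{BAP}_{sr}$ is $\Sigma_2^p$-complete. For every fixed $0<\varepsilon<1/2$, it is $\Sigma_2^p$-hard to distinguish $\beta_{sr}(G)\le m^\varepsilon$ from $\beta_{sr}(G)>(m-m^\varepsilon)/2$, even for FIFO graphs.*

**Proof.** Repeat the proof of Theorem 5.1, applying Lemma 4.6 with $\sigma=sr$. Now $M=(m-m_0)/2\ge(m-m^\varepsilon)/2$. ∎

### 7.2 The Nonblocking Buffer Allocation Problem

In the mixed scheme, the pool from which a message takes its token depends on the order of events. We use this freedom to simulate a universal quantifier.

**Theorem 7.2.** *The Nonblocking Buffer Allocation Problem $\mathrm{NBAP}_{sr}$ is $\Sigma_2^p$-complete.*

**Proof.** Membership follows as in Theorem 5.1. For hardness, let $\Phi$ be as in Section 5.1. We first pass to independent sets, in the manner of the min-max clique problem of Ko and Lin [6].

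Let $\Gamma$ be an undirected graph with one **literal vertex** for each existential literal, and one further vertex for each occurrence of a literal in a term. Join two vertices if they are occurrences in the same term, or if their literals are complementary. Put $K=a+t$. Let $U_\xi$ be the set of literal vertices that are true under $\xi$.

An independent set of size $K$ in $\Gamma-U_\xi$ consists of the $a$ remaining literal vertices and one occurrence from each term, with no two literals complementary. Such a set exists if and only if $\varphi(\xi,\eta)$ is false for some $\eta$.

The **main epoch** has a collector $C$ and three components for each vertex $v$ of $\Gamma$. Each component $P$ has a prescribed number $d(P)$ of tokens.

| $P$ | Events, in order | $d(P)$ |
|---|---|---|
| $O_v$ | send $o_v$ to $C$; send a notice to $E_u$ for each neighbour $u$ of $v$; receive $w_v$ | $1$ |
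| $E_v$ | receive its notices; send $e_v$ to $W_v$; receive $z_v$ | $\deg(v)+2$ |
| $W_v$ | receive $e_v$; send $z_v$ to $E_v$; send $w_v$ to $O_v$ | $1$ |
| $C$ | receive all the messages $o_v$ | $K-1$ |

This graph is acyclic, since every component meets the message types in the order $o$, notice, $e$, $z$, $w$, and no component both sends and receives the same type. Let $B'_\xi$ give $d(P)$ tokens to each $P$, and one extra token to $O_v$ for each $v\in U_\xi$.

**Property 7.3.** *Under $B'_\xi$, the main epoch has a blocked state if and only if $\Gamma-U_\xi$ has an independent set of size $K$.*

*Proof.* Component $E_v$ has one token for each of its events. So a message sent or received by $E_v$ never blocks, and is never accepted by M3. While $w_v$ waits, $e_v$ has been delivered. The token of $W_v$ is then either free or on $z_v$, where a token of $E_v$ can replace it. So $w_v$ never blocks either.

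Consider a sequence that ends in a blocked state. The blocked message is $o_{v_0}$ for some $v_0$. Call $v$ **displaced** if $v\notin U_\xi$ and, in this sequence, $w_v$ is accepted at a time when $o_v$ has not been accepted. While $o_v$ waits, only $w_v$ can carry a token of $O_v$. So if $O_v$ has no free token at such a time, then $v$ is displaced. In particular $v_0$ is displaced.

All $K-1$ tokens of $C$ lie on other messages $o_v$. Since notices are never accepted by M3, these tokens were placed by M2. The corresponding vertices are therefore displaced too, which gives $K$ displaced vertices.

Suppose that two displaced vertices $u$ and $v$ are adjacent, with $w_u$ accepted before $w_v$. A path leads from the send of $o_v$, through a notice and $e_u$, to the send of $w_u$. So $o_v$ is accepted before $w_u$, and hence before $w_v$. This contradicts the fact that $v$ is displaced. The displaced vertices are thus independent.

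Conversely, let $I$ be an independent set of size $K$ in $\Gamma-U_\xi$. For every $u\notin I$, apply R1, R3 and R4 to $o_u$ and then to each notice of $O_u$. This uses no token of $C$.

For every $v\in I$, all notices to $E_v$ can now be delivered. Do so, and deliver $e_v$ synchronously. Apply R1, R3 and R4 to $z_v$, which takes the token of $W_v$, and leave $z_v$ undelivered. Then apply R1 and R3 to $w_v$, which takes the only token of $O_v$ by M2.

Finally offer all $o_v$ with $v\in I$, and accept $K-1$ of them by R3. They take all the tokens of $C$, and the last one is blocked. ∎

It remains to force the assignment to be some $B'_\xi$. A **burst** of length $d$ consists of $d$ messages from one component to another, in FIFO order. An assignment is nonblocking for a burst exactly when the two components have at least $d$ tokens between them. Indeed, at most $d-1$ tokens are in use while a message waits, and a sequence can keep accepting messages by R3 without delivering any.

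Give every component $P$ of the main epoch two new partners, and add a burst of length $d(P)$ from $P$ to each partner as an epoch. For each pair $v,\bar v$ of complementary literal vertices, add a burst of length $3$ from $O_v$ to $O_{\bar v}$ as an epoch. Let $n$ be the number of components so far, and concatenate all the epochs, with barrier $Y$.

After the last round, append a **tail** with two new components $Y'$ and $Y''$. In it, $Y$ sends a burst of length $n$ to $Y'$, which replies after receiving the whole burst. After receiving the reply, $Y$ sends a burst of length $n$ to $Y''$. Call the resulting graph $G$, and put
$$k=\sum_P d(P)+a+n,$$
where $P$ ranges over the components in the table.

Suppose that an assignment of size at most $k$ is nonblocking for $G$. Then it is nonblocking for every epoch and for both bursts of the tail. Otherwise we could complete everything before the first part for which this fails, and replay a blocking sequence there.

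Hence each $P$ and its partners have at least $d(P)$ tokens, with equality only if they all belong to $P$. The same holds for $Y,Y',Y''$, with $n$ in place of $d(P)$. For complementary literal vertices $v,\bar v$, the components $O_v,O_{\bar v}$ and their four partners have at least $3$ tokens. Equality holds only if the partners have none and $O_v,O_{\bar v}$ have one and two, in some order.

Use this last bound for the literal pairs and the earlier bounds for all other groups. The groups are disjoint, and the bounds add up to $k$. So the assignment is some $B'_\xi$, with $n$ tokens for $Y$. By Property 7.3, $\varphi(\xi,\eta)$ holds for all $\eta$, and $\Phi$ is true.

Conversely, suppose that $\varphi(\xi,\eta)$ holds for all $\eta$. Use $B'_\xi$, with $n$ tokens for $Y$. This has size $k$, and it is nonblocking for every epoch taken alone.

At any time, each of the $n$ components has at most one release or report that is offered and not delivered. The tail starts only after all of these are delivered. So $Y$ has a free token whenever a release or report waits. These messages therefore never block and are never accepted by M3, and releases take only tokens of $Y$.

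When a message of an epoch is offered, all messages of earlier rounds have been delivered. Until that epoch is complete, the only place outside it where a component other than $Y$ can have a token is its own report. That component has then finished its events of the epoch, so R3 does not consult its pool for any message of the epoch. Hence the moves on each epoch form a colouring sequence of that epoch alone, and none of its messages blocks.

Finally, all $n$ tokens of $Y$ are free at the start of each burst of the tail, and when the reply is offered. So the tail does not block, and the assignment is nonblocking for $G$. ∎

## 8 Conclusion

With receive side or mixed buffers, the Buffer Allocation Problem is $\Sigma_2^p$-complete, and it is $\Sigma_2^p$-hard to approximate within $m^{1-\varepsilon}$. A polynomial time algorithm can improve on the ratio $m$ by any constant factor. Under ETH it cannot do better. With send side buffers, one execution decides safety, and a sublinear ratio is achievable.

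Each of the twelve problems posed in [1] is now known either to lie in P or to be complete for a level of the polynomial hierarchy. In the table, the entries marked † are completed here. The others are from [1].

| Problem | Receive | Send | Send & Receive | Channel |
|---|---|---|---|---|
| BAP | $\Sigma_2^p$-complete† | NP-complete† | $\Sigma_2^p$-complete† | NP-complete |
| BSP | coNP-complete | P† | coNP-complete | P |
| NBAP | P | P | $\Sigma_2^p$-complete† | P |

We have not determined the best approximation ratio for send side or channel buffers. The counting widget relies on extra buffers being harmful, so those cases call for a different method.
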